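# Variance Reduction from Three Function Values per Sample: Tight Query Bounds for Smooth Federated Zero-Order Optimization above Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Federated zero-order methods such as FAFedZO pursue an $\epsilon^{-3}$ rate by evaluating every sample four times, whereas plain finite differences evaluate it twice. We show that three exact values, taken on a line, already give variance reduction, and we determine their cost. We consider non-convex objectives on $\mathbb R^d$ with initial gap $\Delta$, gradient variance $\sigma^2$, and smooth sample losses whose smoothness constants have mean square at most $L^2$. Suppose that $\epsilon\le c\min\{\sigma,L\Delta/\sigma\}$ and $d\ge C\ln^2(L\Delta/\epsilon^2)$. With at most three evaluations per sample, the minimax number of evaluations needed to find an $\epsilon$-stationary point is then

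$$\Theta\Big(\min\{\sqrt d,\ \sigma/\epsilon\}\cdot\frac{dL\Delta\sigma}{\epsilon^{3}}\Big).$$

In the same range, the first factor becomes $\sigma/\epsilon$ with two evaluations per sample, and $1$ with four or more. The upper bounds use $O(L\Delta/\epsilon^2)$ communication rounds. The lower bounds cover all randomized adaptive methods. The obstruction for three values is Jensen's inequality.

**Keywords:** federated learning; zero-order optimization; variance reduction; lower bounds

## 1. Introduction

Federated learning trains one model on data that remain on many devices [1]. In black-box attacks and on inference-only hardware, a device can compute the loss of a sample but not its gradient. FedZO [2] replaces the gradient by finite differences. FAFedZO [3] adds recursive momentum and a shared adaptive matrix. Its aim is to reach gradient norm $\epsilon$ with $O(\epsilon^{-3})$ samples and $O(\epsilon^{-2})$ rounds.

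FAFedZO also makes a less visible change. Its momentum applies a two-point estimator at two iterates with the same sample, so each sample is evaluated four times. How much speed can come from a better update rule, and how much requires the extra evaluations?

For Lipschitz convex problems, two evaluations per sample are already optimal [4]. For smooth non-convex problems, two give $O(d\epsilon^{-4})$ queries [5]. Variance reduction gives $O(d\epsilon^{-3})$ [6], but it subtracts two finite differences and so uses at least four values. Three values is the budget of minibatch direct search [7] and of the Hessian-informed optimizer HiZOO [8]. Such a budget seems too small to measure how a gradient changes.

We show that three values are enough, and that they have their own optimal rate. For $L=\Delta=\sigma=1$, small $\epsilon$, and $C\ln^2(1/\epsilon)\le d\le\epsilon^{-2}$, our results are as follows.

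| Evaluations allowed per sample | Minimax number of evaluations |
|---|---|
| 2 | $\Theta(d\,\epsilon^{-4})$ |
| **3** | $\Theta(d^{3/2}\epsilon^{-3})$ |
| 4 or more, including unlimited reuse | $\Theta(d\,\epsilon^{-3})$ |

In this range the third value improves the exponent of $\epsilon$, and the fourth improves the exponent of $d$.

**Contributions.** We assume exact evaluations, bounded gradient variance and mean-square smooth samples (Assumptions 1–3).

- We give an unbiased estimator of the change in the smoothed gradient that uses three collinear values of one sample. It yields a federated method with leading cost $O(d^{3/2}\epsilon^{-3})$ (Theorem 1).
- We prove the matching lower bound for all methods that use three values per sample, in the range stated in the abstract (Theorem 2). If every sample must be $L$-smooth, this bound loses the square root of a logarithm.
- The same proof gives the lower bounds in the other two rows, which place the main result in context.

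Section 2 reviews earlier work. Section 3 describes the model and the algorithm. Sections 4 and 5 state the upper and lower bounds. Section 6 discusses their scope, and Section 7 concludes. All proofs are in Appendix A.

## 2. Related Work

**Federated Learning**

STEM [9] and FAFED [10] obtain $\tilde O(\epsilon^{-3})$ gradient complexity by combining local updates with STORM momentum [11]. FAFedZO [3] carries this design over to function values. We take our question from that paper but do not use its analysis. Its inequality (A9) bounds the mean-square error of the estimator by $L^2\mu^2$, where $\mu$ is the probe length, and this fails for a linear loss. Sharing random seeds, so that devices upload only scalars, is taken from [12].

**Zero-order Optimization**

Gaussian smoothing is analyzed in [5,13]. Our outer loop combines the normalized steps of SPIDER [6] with the two-batch form of recursive momentum [11,14]. Second differences have been used to estimate Hessians [8,15], and Hessian–vector products have been used for variance reduction [16]. Our estimator is related to both ideas, but it needs no continuity of the Hessian.

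**Adaptive Methods**

Dbouk et al. [17] observe that zero-order second moments are nearly equal across coordinates, which limits the benefit of Adam-type scaling. Our lower bounds apply to every preconditioner, momentum rule and choice of directions.

**Lower Bounds**

Hidden chains and soft projections come from Carmon et al. [18]. Arjevani et al. [19] extend them to stochastic gradients, and stretch the chain to accommodate mean-square smoothness.

For Lipschitz samples with a smooth mean, $\Omega(d\epsilon^{-4})$ evaluations are necessary on Euclidean balls [20]. Xia and Yuan [21] prove this on all of $\mathbb R^d$ when $d\gtrsim\epsilon^{-2}\ln(1/\epsilon)$. Our staged simulation and Gaussian posterior calculation follow the approach of these two papers, particularly [20]. Their bounds do not impose our sample smoothness.

The three-value rate is new only when $d<\sigma^2/\epsilon^2$, so we need a chain that is longer than the dimension. Recursive constructions appear in [21,22], and exact-oracle lower bounds in fixed dimension appear in [22,23]. We give a self-contained construction with the additional convexity property that our proof needs. That property is control by a convex function, in the sense of delta-convex mappings [24].

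## 3. Problem Formulation and Algorithm Design

### 3.1. Federated Optimization Problem Formulation

A server and $Q$ devices start from $x_0=0$ and seek a stationary point of

$$f(x)=\frac1Q\sum_{i=1}^Q f_i(x),\qquad f_i(x)=\mathbb E_{\vartheta\sim\mathcal D_i}F_i(x,\vartheta),\qquad x\in\mathbb R^d. \tag{1}$$

A method may ask any device for a fresh independent sample. It learns about a sample only through *evaluations*. Each evaluation returns the exact value $F_i(x,\vartheta)$ at a point chosen by the method.

A *$k$-value method* evaluates each sample at most $k$ times in total. It may randomize, keep samples for later, and choose every query from all earlier answers. Its output need not be a queried point. Limits on evaluations must hold for every sequence of answers.

Below, $F$ denotes the loss function of a fresh sample from a uniformly random device.

### 3.2. Algorithm Design

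Let $v\sim N(0,I_d)$ and $f_\mu(x)=\mathbb Ef(x+\mu v)$. Given a guess $n$ for the gradient, two values estimate its error $\nabla f_\mu(x)-n$:

$$R(x,n)=\Big(\frac{F(x+\mu v)-F(x-\mu v)}{2\mu}-\langle n,v\rangle\Big)v. \tag{2}$$

The usual estimator of $\nabla f_\mu(y)-\nabla f_\mu(x)$ uses four values:

$$D_4(x,y)=\frac{F(y+\mu v)-F(y-\mu v)-F(x+\mu v)+F(x-\mu v)}{2\mu}\,v. \tag{3}$$

We instead perturb the two iterates in opposite directions and subtract the value at their midpoint:

$$D_3(x,y)=\frac{F(y+\mu v)-2F\big(\tfrac{x+y}2\big)+F(x-\mu v)}{\mu}\,v. \tag{4}$$

These three points are equally spaced on a line. Hence the affine part of $F$, which carries the gradient noise, cancels exactly. The midpoint does not depend on $v$, so it does not affect the mean.

**Algorithm 1.** Federated recursive momentum with $k$ values per sample

*Input:* $T$, step size $\eta$, radius $\mu$, weight $\chi\in(0,1]$, and batch sizes $B,b$. Every copy of an estimator uses a fresh sample and a fresh direction.

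1. Let $n_0$ be the average of $B$ copies of $R(x_0,0)$.
2. For $t=1,\dots,T-1$:
   - The server sets $x_t=x_{t-1}-\eta\,n_{t-1}/\|n_{t-1}\|$, with $0/0=0$.
   - The devices compute $b$ copies of $R(x_t,n_{t-1})$, with average $\bar R_t$.
   - If $\chi<1$,  they also compute $b$ copies of $D_3(x_{t-1},x_t)$ when $k=3$, or of $D_4(x_{t-1},x_t)$ when $k\ge4$. Their average is $\bar D_t$.
   - The server sets $n_t=n_{t-1}+(1-\chi)\bar D_t+\chi\bar R_t$.

*Output:* $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

Each iteration takes one round. With shared seeds, a device uploads one scalar per sample.

## 4. Convergence Analysis

**Assumption 1.** *The initial gap satisfies $f(0)-\inf f\le\Delta$.*

**Assumption 2.** *Each sample loss $F$ has an $L_F$-Lipschitz gradient, and $\mathbb EL_F^2\le L^2$.*

This holds whenever all sample losses are $L$-smooth, as assumed in [3]. It implies that $f$ is $L$-smooth.

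**Assumption 3.** *For every $x$, $\mathbb E\nabla F(x)=\nabla f(x)$ and $\mathbb E\|\nabla F(x)-\nabla f(x)\|^2\le\sigma^2$.*

Here $\sigma^2$ includes both sampling noise and differences between devices. We need no bound on the gradients themselves.

**Definition 1.** *A method finds an $\epsilon$-stationary point if $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ for every problem that satisfies Assumptions 1–3.*

Put

$$s=\frac\sigma\epsilon,\qquad \Gamma_2=s,\qquad\Gamma_3=\min\{s,\sqrt d\},\qquad\Gamma_k=1\quad(4\le k\le\infty). \tag{5}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $k\ge2$, $d\ge1$ and $0<\epsilon\le\sigma$. Set*

$$\eta=\frac{\epsilon}{10L},\qquad\mu=\frac{\eta}{\sqrt d},\qquad\chi=\frac{\Gamma_k}{s},\qquad T=\Big\lceil\frac{40L\Delta}{\epsilon^2}\Big\rceil,$$

$$b=\lceil128\,d\,s\,\Gamma_k\rceil,\qquad B=\Big\lceil\frac{384\,d(\sigma^2+L\Delta)}{\epsilon^2}\Big\rceil.$$

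*Then Algorithm 1 is a $k$-value method and finds an $\epsilon$-stationary point. It uses $T$ rounds and*

$$O\Big(\Gamma_k\,\frac{dL\Delta\sigma}{\epsilon^3}+\frac{d\sigma^2}{\epsilon^2}\Big)$$

*evaluations.*

**Remark 1.** The new case is $k=3$. In expectation, each device performs a fraction $1/Q$ of the evaluations. The speedup in the number of devices is therefore linear.

**Remark 2.** The estimator $D_3$ also measures the average curvature of its sample. This makes its second moment up to about $d$ times larger than that of $D_4$. Retuning $\chi$ reduces the resulting overhead from $d$ to $\sqrt d$.

## 5. Optimality Analysis

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $2\le k\le\infty$ and $Q\ge1$, and suppose that*

$$\epsilon\le c\min\Big\{\sigma,\frac{L\Delta}{\sigma}\Big\},\qquad d\ge C\ln^2\frac{L\Delta}{\epsilon^2}. \tag{6}$$

*Consider any $k$-value method that makes at most $c\,\Gamma_k\,dL\Delta\sigma/\epsilon^3$ evaluations. Then there is a problem satisfying Assumptions 1–3, with identically distributed devices, on which*

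$$\Pr\big(\|\nabla f(\hat x)\|\ge2\epsilon\big)\ge\tfrac23 .$$

*The statement remains true if every sample must be $L$-smooth, provided that $\Gamma_3$ is replaced by $\min\{s,\sqrt{d/\ln(dL\Delta/\epsilon^2)}\}$.*

**Corollary 1.** *Under Assumptions 1–3 and condition (6), the minimax number of evaluations needed by $k$-value methods to find an $\epsilon$-stationary point is $\Theta(\Gamma_k\,dL\Delta\sigma/\epsilon^3)$.*

Indeed, the conclusion of Theorem 2 gives $\mathbb E\|\nabla f(\hat x)\|\ge4\epsilon/3$. Under (6), the first term in Theorem 1 dominates the second.

**Remark 3.** For $k=3$, the noise in the hard problem is a random affine function plus a random multiple of one fixed convex function. To cancel affine noise, three weights must sum to zero. One weight then has the opposite sign to the other two, so the measurement is a Jensen gap. The convex function has a larger Jensen gap than the signal, and it hides the signal. Formula (3) escapes this argument because it has two weights of each sign.

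## 6. Discussion

In the range (6), the number of evaluations per sample sets a limit that no update rule can overcome. Adaptive step sizes, preconditioners and local updates cannot give a two-value method the $\epsilon^{-3}$ rate. They also cannot remove the factor $\Gamma_3$ from a three-value method. The four evaluations used by FAFedZO are therefore the fewest that are compatible with the optimal query complexity.

The limit concerns evaluations over a sample's whole lifetime. A method that deliberately revisits a finite dataset has a larger $k$.

Our results are theoretical and assume exact function values. We do not prove that the number of rounds is optimal, and Theorem 2 does not cover fixed dimension as $\epsilon\to0$. We also leave open the complexity of methods that use four or more values per sample but place them all on one line.

## 7. Conclusion

Three collinear values of a sample support recursive variance reduction. Under Assumptions 1–3 and condition (6), the resulting method is optimal among three-value methods up to an absolute constant. When $d\le\sigma^2/\epsilon^2$, it has the same exponent of $\epsilon$ as the best unrestricted method and costs a factor $\Theta(\sqrt d)$ more.

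## Appendix A

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Vector norms are Euclidean, and derivatives carry operator norms.

### A.1. The upper bound

**Lemma A1.** *Let $h:\mathbb R^d\to\mathbb R$ have a Lipschitz gradient, and let $v\sim N(0,I_d)$. Then $\mathbb E[h(v)v]=\mathbb E\nabla h(v)$, and*

$$\mathbb E\|h(v)v\|^2\le2d\,(\mathbb Eh)^2+6d\,\mathbb E\|\nabla h\|^2. \tag{A1}$$

**Proof.** The identity is Gaussian integration by parts. The same operation gives

$$\mathbb E[h^2\|v\|^2]=d\,\mathbb Eh^2+2\,\mathbb E[h\langle v,\nabla h\rangle]\le d\,\mathbb Eh^2+\tfrac12\mathbb E[h^2\|v\|^2]+2\,\mathbb E\|\nabla h\|^2 .$$

Rearrange, and apply the Gaussian Poincaré inequality $\mathbb Eh^2\le(\mathbb Eh)^2+\mathbb E\|\nabla h\|^2$ [25]. □

**Lemma A2.** *Let $\mu=\eta/\sqrt d$ and $\|x-y\|\le\eta$. Then $\mathbb ER(x,n)=\nabla f_\mu(x)-n$, and $D_3$ and $D_4$ both have mean $\nabla f_\mu(y)-\nabla f_\mu(x)$. Moreover,*

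$$\mathbb E\|R(x,n)\|^2\le6d\big(\sigma^2+L^2\eta^2+\|n-\nabla f_\mu(x)\|^2\big),$$

$$\mathbb E\|D_3\|^2\le34\,d^2L^2\eta^2,\qquad\mathbb E\|D_4\|^2\le6\,dL^2\eta^2 .$$

**Proof.** For fixed $F$, each estimator has the form $h(v)v$. We apply Lemma A1 and then average over $F$.

For $R$, the function $h$ is odd, and $\nabla h=\frac12[\nabla F(x+\mu v)+\nabla F(x-\mu v)]-n$. This gives the mean. By convexity and symmetry,

$$\mathbb E\|\nabla h\|^2\le\mathbb E\|\nabla F(x+\mu v)-n\|^2\le\sigma^2+L^2\mu^2d+\|\nabla f_\mu(x)-n\|^2 .$$

For $D_4$, the function $h$ is odd. Its gradient is the average of the two vectors $\nabla F(y\pm\mu v)-\nabla F(x\pm\mu v)$. This gives the mean and the bound $\|\nabla h\|\le L_F\eta$.

For $D_3$, we have $\nabla h=\nabla F(y+\mu v)-\nabla F(x-\mu v)$, which gives the mean. Put $w=(y-x)/2+\mu v$, so that $\mathbb E\|w\|^2\le\frac54\eta^2$. Smoothness gives $|h|\le L_F\|w\|^2/\mu$ and $\|\nabla h\|\le2L_F\|w\|$. The right side of (A1) is therefore at most $(\frac{25}8d^2+30d)L_F^2\eta^2$. □

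**Proof of Theorem 1.** Put $e_t=n_t-\nabla f_\mu(x_t)$. Everywhere, $\|\nabla f_\mu-\nabla f\|\le L\mu\sqrt d=\epsilon/10$. We show by induction that $\mathbb E\|e_t\|^2\le\epsilon^2/16$.

Since $\|\nabla f(0)\|^2\le2L\Delta$ and $\epsilon\le\sigma$, Lemma A2 gives

$$\mathbb E\|e_0\|^2\le\frac{6d(2\sigma^2+4L\Delta)}{B}\le\frac{\epsilon^2}{16}.$$

For $t\ge1$, the conditional mean of $e_t$ given the past is $(1-\chi)e_{t-1}$. The induction hypothesis gives

$$\mathbb E\|n_{t-1}-\nabla f_\mu(x_t)\|^2\le(\epsilon/4+\epsilon/10)^2\le\epsilon^2/8 .$$

If $\chi<1$, then either $k=3$ and $\Gamma_k=\sqrt d$, or $k\ge4$ and $\Gamma_k=1$. In both cases the difference estimator has second moment at most $0.34\,d\,\Gamma_k^2\epsilon^2$. The two batches are conditionally independent, and $\chi\sigma=\Gamma_k\epsilon$. Hence

$$\mathbb E\|e_t\|^2\le(1-\chi)^2\frac{\epsilon^2}{16}+\frac{0.34\,d\,\Gamma_k^2\epsilon^2+7d\chi^2\sigma^2}{b}\le(1-\chi)\frac{\epsilon^2}{16}+\frac{8d\,\Gamma_k^2\epsilon^2}{b}\le\frac{\epsilon^2}{16}.$$

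Define $x_T$ by one further update. A normalized step satisfies

$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|n_t-\nabla f(x_t)\|+L\eta^2/2 .$$

Summing over $t$ gives

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\eta T}+2\Big(\frac\epsilon4+\frac\epsilon{10}\Big)+\frac\epsilon{20}\le\epsilon .$$

The number of evaluations is at most $2B+6b(T-1)$. For $k=2$ we have $\chi=1$, so only $R$ is used. □

### A.2. A three-point inequality

Fix $J\ge1$. Split $x=(z_0,\dots,z_{2J})$ into blocks $z_l\in\mathbb R^{d_l}$, where $d_1=\dots=d_{2J}=\lfloor d/(4J)\rfloor$. The remaining block has dimension $d_0\ge d/2$. Define

$$a_l=2^{l/4},\qquad r_l=\sqrt{a_l^2+\|z_l\|^2},\qquad y_l=\frac{z_l}{r_l},\qquad V(x)=\sum_la_l^{-1/2}r_l,\qquad A=\sum_la_l^{1/2}.$$

Consider a scalar- or vector-valued function of $(y_0,\dots,y_{2J})$. We call it *$K$-regular* if it and all its block derivatives $\partial_l$ and $\partial_l\partial_{l'}$ have norm at most $K$ on the product of the unit balls. We also regard such a function as a function of $x$. Primes denote derivatives along a line in $\mathbb R^d$ with direction $w=(w_l)$.

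**Lemma A3.** *For every $l$,*

$$0\le r_l''\le\|w_l\|^2/a_l,\qquad\|y_l'\|^2\le r_l''/a_l,\qquad\|y_l''\|\le3r_l''/a_l. \tag{A2}$$

*The function $V$ is convex and $1$-smooth, with $\|\nabla V\|\le3$ and $|V(x)-\langle\nabla V(x),x\rangle|\le A$. Every $K$-regular $\psi$ satisfies*

$$\|\psi'\|\le CK\|w\|,\qquad\|\psi''\|\le CKV'',\qquad\|\psi(x)-\nabla\psi(x)x\|\le2KA .$$

**Proof.** Drop the index $l$. We have $\nabla r=y$ and $\nabla^2r=(I-yy^\top)/r$. The eigenvalues of this matrix lie in $[a^2/r^3,\,1/r]$. This proves the first bound in (A2), and it gives

$$\|y'\|^2\le r''/r,\qquad\|w\|^2\le r^3r''/a^2 .$$

Differentiating $ry=z$ twice yields $y''=-(r''y+2\langle y,w\rangle y')/r$. Hence $\|y''\|\le r''/r+2r''/a\le3r''/a$.

The claims about $V$ follow from (A2), from $\sum_la_l^{-1}<7$, and from $r-\langle y,z\rangle=a^2/r\in[0,a]$.

For $\psi$, the bound on $\psi'$ follows from $\|y_l'\|\le\|w_l\|/a_l$. Since $\sum_la_l^{-1/2}\le C$, the chain rule and Cauchy–Schwarz give

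$$\|\psi''\|\le K\Big(\sum_l\|y_l'\|\Big)^2+K\sum_l\|y_l''\|\le CK\sum_la_l^{1/2}\|y_l'\|^2+3K\sum_l\frac{r_l''}{a_l}\le CKV'' .$$

Finally, in the direction $w=x$ we have $y_l'=(1-\|y_l\|^2)y_l$. Thus $\|\nabla\psi(x)x\|\le K(2J+1)\le KA$. □

For points $x_m$ and real weights $c_m$, write $\ell h=\sum_mc_mh(x_m)$. In particular, $\ell1=\sum_mc_m$ and $\ell x=\sum_mc_mx_m$.

**Lemma A4.** *If $\psi$ is $K$-regular and $\ell$ involves at most three points, then*

$$\|\ell\psi\|\le CK\big(A|\ell1|+\|\ell x\|+|\ell V|\big). \tag{A3}$$

*With at most two points, the term $|\ell V|$ can be omitted.*

**Proof.** Let $h$ be either $V$ or $\psi/K$. On the half-space $\alpha>0$, consider the map $(\alpha,z)\mapsto\alpha h(z/\alpha)$. Its partial derivatives are $h(x)-\nabla h(x)x$ and $\nabla h(x)$, evaluated at $x=z/\alpha$. By Lemma A3, for all $\alpha,\beta>0$,

$$\|\alpha h(x)-\beta h(\tilde x)\|\le C\big(A|\alpha-\beta|+\|\alpha x-\beta\tilde x\|\big). \tag{A4}$$

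If all nonzero weights have the same sign, then $\|\ell\psi\|\le K|\ell1|$. Otherwise, after reordering and possibly changing the overall sign, $c_1>0$, $c_2\ge0$ and $c_3<0$. Put $\alpha=c_1+c_2$ and $\bar x=(c_1x_1+c_2x_2)/\alpha$. Split $\ell=\ell_1+\ell_2$, where

$$\ell_1h=c_1h(x_1)+c_2h(x_2)-\alpha h(\bar x),\qquad\ell_2h=\alpha h(\bar x)-|c_3|h(x_3).$$

The functional $\ell_1$ vanishes on affine functions. Hence (A4) bounds both $|\ell_2V|$ and $\|\ell_2\psi\|/K$ by $C(A|\ell1|+\|\ell x\|)$.

For each unit vector $e$, the function $CKV-\langle e,\psi\rangle$ is convex by Lemma A3. Jensen's inequality now gives

$$\|\ell_1\psi\|\le CK\,\ell_1V\le CK\big(|\ell V|+|\ell_2V|\big).$$

This proves (A3). With two points, $c_2=0$ and $\ell_1=0$. □

### A.3. A long chain in low dimension

We arrange the chain as a tree. Different subtrees reuse the same blocks of coordinates.

Let $\mathcal T_0$ consist of one node, of level $0$, with two leaves. For $h\ge1$, the root of $\mathcal T_h$ has level $2h$. Its right child is a leaf. Its left child is a node of level $2h-1$, whose two subtrees are copies of $\mathcal T_{h-1}$. The word *node* always means an internal node.

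We use $\mathcal T_J$. Number its nodes $j=1,2,\dots$ in the order: left subtree, node, right subtree. Write $l(j)$ for the level of $j$, and put $a(j)=a_{l(j)}$. The *leaf of $j$* is the rightmost leaf of its left subtree. The following facts are immediate from the construction.

- **(T1)** Levels drop by one along each edge between nodes. The parent of the leaf of $j$ has level at least $l(j)-2$.
- **(T2)** There are fewer than $3\cdot2^J$ nodes, and the root is the last. Exactly $I=2^J$ nodes have level $0$; call them $1=j_1<\dots<j_I$. For $i\ge2$, node $j_i-1$ has positive level, and the path to $j_i$ turns right there.
- **(T3)** The subtree of $j$ has at most $2^{(l(j)-l+1)/2}$ nodes of level $l$. Hence the sum of $a(j')$ over this subtree is at most $Ca(j)^2$.

Give each node a nonzero *key* $u_j\in\mathbb R^{d_{l(j)}}$. The keys are *good* if all their norms lie in $[1/2,2]$. Put

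$$\gamma_j(x)=\langle u_j/\|u_j\|,\,y_{l(j)}\rangle .$$

We say that $x$ *opens* $j$ if $\gamma_j(x)>1/2$.

Fix smooth nondecreasing functions $\theta,W:\mathbb R\to[0,1]$ with the following properties:

- $\theta=0$ on $(-\infty,0.6]$ and $\theta=1$ on $[0.9,\infty)$;
- $W=0$ on $(-\infty,1/2]$ and $W'=1$ on $[0.6,0.9]$.

Put $H=200$ and

$$M_j=4Ha(j)+5H\sum_{j'\text{ in the left subtree of }j}a(j').$$

For a given $x$, run a random walk down from the root. At node $j$, it turns right with probability $\theta(\gamma_j)$ and left otherwise. It collects three kinds of reward:

- $Ha(j)W(\gamma_j)$ on visiting node $j$;
- $M_j$ on turning right at node $j$;
- $Ha(j)(2+\langle u_j,y_{l(j)}\rangle)$ on ending at the leaf of $j$.

Let $\pi_j$ be the probability of visiting $j$, and let $p_j$ be the probability of ending at its leaf. The expected reward $g$ and the objective $f$ are

$$g=\sum_j\Big[\pi_j\big(Ha(j)W(\gamma_j)+M_j\theta(\gamma_j)\big)+p_jHa(j)\big(2+\langle u_j,y_{l(j)}\rangle\big)\Big],\qquad f=\sum_lr_l-g. \tag{A5}$$

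For good keys, all rewards are nonnegative. Moreover:

- **(T4)** A walk started at the left child of $j$ collects at most $M_j$. A walk started at the root collects at most $C2^J$.

To see this, note that a right turn at $j'$ yields, including the visit, at most $5H$ times the sum of $a(\cdot)$ over $j'$ and its left subtree. These sets of nodes are disjoint for different right turns, and they contain no left turn of the walk. A left turn at $j'$ yields at most $Ha(j')$. The final leaf yields at most $4Ha(j'')$, where $j''$ is the last left turn. For a walk from the left child of $j$ with no left turn, $j''=j$. Adding these amounts and using (T3) proves both claims.

**Lemma A5.** *For good keys, $f$ is $C$-smooth and $f(0)-\inf f\le C2^J$.*

**Proof.** The gap bound follows from (T4), since $g\ge0$ and $\sum_lr_l$ is minimized at $0$.

Let $\partial$ be any block derivative of order at most two with respect to the variables $y_l$. We claim that, for every level $l$,

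$$\sum_{j:\,l(j)=l}\|\partial\pi_j\|\le C,\qquad\sum_j\|\partial p_j\|\le C. \tag{A6}$$

Each probability is a product with one factor for each level on its path. Differentiation changes at most two factors, and it leaves them bounded by $C$. The derivative is thus at most $C$ times the corresponding probability for a walk that uses fair coins at those levels. Those probabilities sum to at most one, which proves (A6).

Let $g_l$ collect the terms of (A5) with $l(j)=l$. By (A6) and (T3), $g_l$ is $Ca_l^2$-regular. By (T1), it depends only on blocks of level at least $l-2$. Summing a geometric series gives

$$\|\partial_lg\|\le Ca_l^2,\qquad\|\partial_l\partial_{l'}g\|\le C\min\{a_l,a_{l'}\}^2 .$$

By (A2),

$$|g''|\le C\sum_{l,l'}2^{-|l-l'|/4}\|w_l\|\|w_{l'}\|+C\sum_l\|w_l\|^2\le C\|w\|^2 .$$

Also, $\sum_lr_l$ is $1$-smooth. □

**Lemma A6.** *For good keys, every $x$ with $\|\nabla f(x)\|<1/20$ opens the root.*

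**Proof.** Suppose that $\pi_j(x)=1$. Put $l=l(j)$, and vary only $z_l$. Since $\pi_j$ depends only on higher levels, it stays equal to $1$. Up to a constant,

$$g=(1-\theta(\gamma_j))g_{\rm left}+\theta(\gamma_j)(M_j+g_{\rm right})+Ha_lW(\gamma_j),$$

where $g_{\rm left}$ and $g_{\rm right}$ are the expected rewards from the two children.

The term $g_{\rm right}$ does not depend on $z_l$. The term $g_{\rm left}$ depends on it only through $\langle u_j,y_l\rangle=\|u_j\|\gamma_j$. Thus $g$ is a function of $\gamma=\gamma_j$ alone. By (T4), its derivative is

$$G=\theta'(\gamma)(M_j+g_{\rm right}-g_{\rm left})+Ha_lW'(\gamma)+Ha_l\|u_j\|p_j\ \ge\ Ha_l\big(W'(\gamma)+p_j/2\big).$$

With $e=u_j/\|u_j\|$ and $\kappa=G/r_l\ge0$, we obtain

$$\nabla_{z_l}f=(1+\kappa\gamma)y_l-\kappa e .$$

The component of this vector along $e$ is $\gamma-\kappa(1-\gamma^2)$. The orthogonal component has norm $|1+\kappa\gamma|\sqrt{\|y_l\|^2-\gamma^2}$.

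We claim that $\gamma\le0.9$ and $G\ge100a_l$ together force $\|\nabla f\|\ge1/20$. There are three cases.

- If $\gamma\le-1/20$, the component along $e$ is at most $-1/20$.
- If $\gamma>-1/20$ and $\kappa\ge10$, that component is at most $0.9-1.9=-1$.
- If $\gamma>-1/20$ and $\kappa<10$, then $r_l>10a_l$, so $\|y_l\|^2>0.99$. The orthogonal component has norm at least $\frac12\sqrt{0.18}>1/20$.

Now let $\|\nabla f(x)\|<1/20$. By the claim, no node with $\pi_j=1$ has $\gamma_j\in[0.6,0.9]$. Starting from the root, it follows that the walk is deterministic.

Suppose that it turns left somewhere, and let $j$ be its last left turn. Then $\pi_j=p_j=1$ and $\gamma_j<0.6$, which contradicts the claim. So the walk turns right at the root, and $x$ opens the root. □

### A.4. Noise and information

Fix $\tau\ge1$. On every device, a sample is a standard Gaussian vector $\xi$, with loss

$$F(x,\xi)=f(x)+\langle\xi,\varphi(x)\rangle .$$

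The feature map is

$$\varphi(x)=\frac{\tau}{\sqrt{d_0}}\times\begin{cases}C_1\,(A,\ x),&k=2,\\ C_1\,(A,\ x,\ V(x)),&k=3,\\ \big(Hp_{j_i}(x)\,y_0\big)_{i=1}^I,&k\ge4.\end{cases} \tag{A7}$$

The absolute constant $C_1$ is fixed below. Assume $d_0\ge J$. Then

$$\mathbb E\|\nabla F-\nabla f\|^2\le C\tau^2,\qquad(\mathbb EL_F^2)^{1/2}\le C\times\begin{cases}1,&k=2,\\1+\tau/\sqrt d,&k=3,\\ \tau,&k\ge4.\end{cases} \tag{A8}$$

For $k\le3$, this follows from Lemmas A3 and A5 and from $d_0\ge d/2$.

For $k\ge4$, write $\xi=(\xi_i)_{i\le I}$ and $Z=\max_i\|\xi_i\|/\sqrt{d_0}$. By (A6), the noise is $C\tau Z$-regular. By Lemma A3, its gradient and Hessian have norm at most $C\tau Z$. Finally, $\mathbb Ee^{\|\xi_i\|^2/4}=2^{d_0/2}$, so Jensen's inequality gives $\mathbb EZ^2\le(4/d_0)\ln(I\,2^{d_0/2})\le C$.

**Truncation.** Define $F^{(j)}$ by replacing $\theta(\gamma_{j'})$ and $W(\gamma_{j'})$ with zero for all $j'\ge j$, in both $f$ and $\varphi$. If $x$ opens no node $j'\ge j$, then $F^{(j)}(x,\xi)=F(x,\xi)$.

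To reach the leaf of a node $j'>j$, the walk must turn right at $j'-1\ge j$. The truncated walk cannot do so. Hence $F^{(j)}$ depends only on the keys up to $j$.

For $j=j_i$, the key $u_j$ enters $F^{(j)}$ only through the term $-\langle u_j,\psi(x)\rangle$, where

$$\psi(x)=Hy_0\prod_{j'}\theta(\gamma_{j'}). \tag{A9}$$

The product is over the nodes at which the path to $j$ turns right. All of these precede $j$, and they have distinct positive levels. The map $\psi$ is therefore $C$-regular. By (T2), when $i\ge2$, it vanishes at every point that does not open $j_i-1$.

By Lemma A4, we can fix $C_1$ so that, for $k\le3$ and every $\ell$ involving at most $k$ points,

$$\|\ell\psi\|\le\frac{\sqrt{d_0}}{\tau}\,\|\ell\varphi\|. \tag{A10}$$

**Simulation.** Draw the keys independently, with $u_j\sim N(0,I_{d_{l(j)}}/d_{l(j)})$. Run a $k$-value method as follows, starting in stage $i=1$.

1. When the method asks for a value at $x$, increase $i$ by one for as long as $i\le I$ and $x$ opens $j_i$.
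2. If $i>I$, the simulation *finishes*. Otherwise, answer with $F^{(j_i)}(x,\xi)$.

Treat the output as one last query, on a fresh sample.

Put $\nu=d_0\tau^2/2048$. Call stage $i$ *short* if both of the following hold:

- it is reached, and it ends after giving fewer than $\nu$ answers;
- if $i\ge2$, no query answered before this stage opens $j_i-1$.

**Lemma A7.** *If $d_0\ge C\ln(2+\nu)$, then each stage is short with probability at most $1/16$.*

**Proof.** Put $u=u_{j_i}$. Condition on the method's random choices, on the keys before $j_i$, and on the run before stage $i$. The key $u$ still has law $N(0,I_{d_0}/d_0)$, independently of the noise. We may assume that the stage is reached and that the second condition holds.

Continue to answer with $F^{(j_i)}$, ignoring whether $j_i$ is opened. If the method stops, pad with queries on fresh samples. This extended run agrees with the simulation until the stage ends.

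After known terms are subtracted, every answer has the form

$$-\langle u,\psi(x)\rangle+\langle\xi,\varphi\rangle, \tag{A11}$$

where $\varphi$ is the known feature vector used for that query. This includes the answers from earlier stages, because $\psi(x)=0$ at their points.

Inequality (A10) holds for all combinations of the queries made on one sample. For $k\le3$, this is the choice of $C_1$. For $k\ge4$, it holds because the $i$-th block of the feature vector used is exactly $\tau\psi(x)/\sqrt{d_0}$, in this stage and in all earlier ones.

Consider a new query. Subtract from its feature vector the orthogonal projection onto the earlier feature vectors of the same sample, and call the remainder $\varphi^\perp$. The same linear combination of answers is

$$-\langle u,\psi^\perp\rangle+\langle\xi,\varphi^\perp\rangle,\qquad\text{with}\quad\|\psi^\perp\|\le\frac{\sqrt{d_0}}{\tau}\|\varphi^\perp\| .$$

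Given $u$ and the past, the unmeasured part of $\xi$ is standard Gaussian. So the $t$-th answer of the stage is equivalent to an observation

$$\langle u,\omega_t\rangle+\zeta_t,\qquad\|\omega_t\|^2\le d_0/\tau^2 .$$

Here $\omega_t$ is determined by the past, and $\zeta_t$ is a fresh standard Gaussian. If $\varphi^\perp=0$, the answer is redundant, and we take $\omega_t=0$.

After $t$ answers, the posterior of $u$ is therefore $N(\hat u_t,\Sigma_t)$. With $S_t=\sum_{m\le t}\omega_m\omega_m^\top$,

$$\Sigma_t=(d_0I_{d_0}+S_t)^{-1},\qquad\frac{I_{d_0}}{d_0}-\frac{S_t}{d_0^2}\preceq\Sigma_t\preceq\frac{I_{d_0}}{d_0}.$$

It follows that $\mathbb E\|\hat u_t\|^2=1-\mathbb E\operatorname{tr}\Sigma_t\le t/(d_0\tau^2)$. Since $\hat u_t$ is a martingale, Doob's inequality gives

$$\Pr\Big(\max_{t\le\nu}\|\hat u_t\|>\tfrac18\Big)\le\frac{64\nu}{d_0\tau^2}=\frac1{32}.$$

Suppose that $\|u\|\ge1/2$ and $\|\hat u_t\|\le1/8$. The next query can open $j_i$ only if $\langle u-\hat u_t,y_0\rangle>1/8$. Given the first $t$ answers, this last event has probability at most $e^{-d_0/128}$. Also, $\Pr(\|u\|<1/2)\le e^{-cd_0}$. The stage is thus short with probability at most

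$$\frac1{32}+e^{-cd_0}+(\nu+1)e^{-d_0/128}\le\frac1{16}.\qquad\square$$

### Proof of Theorem 2

**Parameters.** Put $\tau=c_1s$ and $\lambda=s/\Gamma_k$, where $c_1\le1$ is a small absolute constant. By (5) and (A8), the root mean square smoothness of the samples is at most $C\lambda$. Use the rescaled losses

$$\tilde F(x,\xi)=40\,\epsilon\rho\,F(x/\rho,\xi),\qquad\rho=C_2\epsilon\lambda/L .$$

For good keys, Assumption 2 holds when $C_2$ is large, and Assumption 3 holds when $c_1$ is small. By Lemma A5, the gap is at most $C\epsilon\rho\,2^J$. Assumption 1 therefore holds if $J$ is the largest integer with

$$2^J\le c_2\,\frac{L\Delta}{\epsilon^2\lambda}=c_2\,\frac{\Gamma_kL\Delta}{\sigma\epsilon},$$

where $c_2$ is a small absolute constant. Condition (6) ensures $J\ge1$ and $\tau\ge1$.

Let $N$ be the method's budget. For small $c$ in the theorem,

$$N\le c\,\Gamma_k\frac{dL\Delta\sigma}{\epsilon^3}<\frac{I\nu}2 .$$

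Write $X=L\Delta/\epsilon^2$. Since $s\le X$, the numbers $N$, $I$ and $\nu$ are at most $dX^3$. Also $J\le C\ln X$. Thus (6) makes every block dimension at least an arbitrarily large absolute constant times $\ln(dX)$. In particular, $d_0\ge J$ and Lemma A7 applies.

Rescaling does not change the information available to the method. We therefore argue in the original coordinates.

**The output does not open the root.** Let $\mathcal B$ be the event that a query answered in some stage $i$ opens a node after $j_i$. Fix a node $j$. The queries answered in stages with $j_i<j$ are independent of $u_j$.

A uniform unit vector in $\mathbb R^m$ has inner product above $1/2$ with a fixed unit vector with probability at most $e^{-m/8}$ [26]. Together with the usual chi-square tails, this gives

$$\Pr(\mathcal B)+\Pr(\text{the keys are not good})\le3I\big((N+1)e^{-d_1/8}+2e^{-cd_1}\big)\le\tfrac18 .$$

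Suppose that the simulation finishes and $\mathcal B$ does not occur. Then at most $N<I\nu/2$ answers were given, so more than half of the stages gave fewer than $\nu$ answers. Each of those stages is short, because $j_i-1>j_{i-1}$ by (T2). By Lemma A7 and Markov's inequality, this has probability at most $1/8$.

Hence, with probability at least $3/4$, the keys are good, $\mathcal B$ does not occur, and the simulation does not finish. On this event all simulated answers equal the true ones, and the output does not open the root. By Lemma A6, the gradient at the output has norm at least $1/20$. After rescaling, its norm is at least $2\epsilon$.

Averaging over the keys yields one good choice for which this happens with probability at least $3/4$. This proves the first statement.

**Uniformly smooth samples.** For $k=2$, the noise is affine, so every sample has the same smoothness constant.

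For $k\ge4$, condition each sample on $Z\le2$.

For $k=3$, condition the Gaussian coefficient of $V$ to have absolute value at most $C\sqrt{\ln(dX)}$. Every sample is then $C(1+\tau\sqrt{\ln(dX)/d})$-smooth. We repeat the choice of parameters with $\Gamma_3$ replaced by $\min\{s,\sqrt{d/\ln(dX)}\}$.

Both conditioning events are symmetric, so the noise still has mean zero. The variance bound in (A8) also remains valid. At most $N$ samples are evaluated. The conditioned and unconditioned runs can therefore be coupled to agree with probability at least $11/12$. The method still fails with probability at least $3/4-1/12=2/3$. □

## References

1. McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
2. Fang, W.; Yu, Z.; Jiang, Y.; Shi, Y.; Jones, C.N.; Zhou, Y. Communication-efficient stochastic zeroth-order optimization for federated learning. *IEEE Trans. Signal Process.* **2022**, *70*, 5058–5073.
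3. Lu, Y.; Gao, H.; Zhang, Y.; Xu, Y. FAFedZO: Faster zero-order adaptive federated learning algorithm. *Preprints* **2025**, doi:10.20944/preprints202501.1650.v1.
4. Duchi, J.C.; Jordan, M.I.; Wainwright, M.J.; Wibisono, A. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory* **2015**, *61*.
5. Ghadimi, S.; Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* **2013**, *23*.
6. Fang, C.; Li, C.J.; Lin, Z.; Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
7. Boucherouite, S.; Malinovsky, G.; Richtárik, P.; Bergou, E.H. Minibatch stochastic three points method for unconstrained smooth minimization. *AAAI*, 2024.
8. Zhao, Y.; et al. Second-order fine-tuning without pain for LLMs: A Hessian informed zeroth-order optimizer. *ICLR*, 2025.
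9. Khanduri, P.; et al. STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning. *NeurIPS*, 2021.
10. Wu, X.; Huang, F.; Hu, Z.; Huang, H. Faster adaptive federated learning. *AAAI*, 2023.
11. Cutkosky, A.; Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
12. Li, Z.; Ying, B.; Liu, Z.; et al. Achieving dimension-free communication in federated learning via zeroth-order optimization. arXiv:2405.15861, 2024.
13. Nesterov, Y.; Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.* **2017**, *17*.
14. Tran-Dinh, Q.; Pham, N.H.; Phan, D.T.; Nguyen, L.M. A hybrid stochastic optimization framework for composite nonconvex optimization. *Math. Program.* **2022**, *191*.
15. Balasubramanian, K.; Ghadimi, S. Zeroth-order nonconvex stochastic optimization: Handling constraints, high dimensionality, and saddle points. *Found. Comput. Math.* **2022**, *22*.
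16. Arjevani, Y.; Carmon, Y.; Duchi, J.C.; Foster, D.J.; Sekhari, A.; Sridharan, K. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.
17. Dbouk, H.; Gazagnadou, N.; Reisser, M.; Louizos, C. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.
18. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **2020**, *184*.
19. Arjevani, Y.; Carmon, Y.; Duchi, J.C.; Foster, D.J.; Srebro, N.; Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.* **2023**, *199*.
20. Zhang, H.; Wu, W.; Zhang, C.; et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
21. Xia, Y.; Yuan, X.-T. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
22. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
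23. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
24. Veselý, L.; Zajíček, L. Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.* **1989**, *289*.
25. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
26. Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*; Cambridge University Press, 1997.
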